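# Balancing Workloads within an Arbitrarily Small Total Spread

Claude

*Autonomous unpublished manuscript*

### An additive approximation scheme for nurse-to-patient assignment

**Abstract** Given $n$ patients with rational acuities and $m$ identical nurses, each taking at most $c$ patients, we want to minimize the sum of the squared deviations of the workloads from their mean. We show that, for every fixed $\varepsilon>0$, this sum can be minimized in polynomial time with additive error $\varepsilon a_{\max}^2$, where $a_{\max}$ is the largest acuity. This is the total error over all nurses, and it depends on none of $n$, $m$ and $c$. Common bounds on the workloads, if present, are met up to $\varepsilon a_{\max}$. Unless P = NP, $\varepsilon$ cannot be replaced by a negative power of $m$. Without workload bounds, we also prove that the configuration linear program has additive integrality gap $O(a_{\max}^2)$. Both results extend to every fixed rational exponent $q>1$. For a hospital with several zones, they give a two-step decomposition with a bounded error per zone.

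**Keywords** Spread Constraint · Load Balancing · Additive Approximation · Integrality Gap

## 1 Introduction

The fairness of workloads $L_1,\dots,L_m$ with mean $\mu$ is usually measured by one of two criteria:

- $\sum_j |L_j-\mu|$, handled by the `deviation` constraint [16];
- $\sum_j (L_j-\mu)^2$, handled by the `spread` constraint [15].

Schaus and Régin [17] gave a bound-consistent filtering for `spread` on integer domains and applied it to the assignment of newborn patients to nurses [13,18]. Their filtering treats a workload as an arbitrary integer in an interval. In the application a workload is a sum of indivisible acuities, and this part of the problem is left to search. We ask how close to the best balance one can get in polynomial time.

Deciding whether the optimal spread is zero is NP-hard, so the guarantee must be additive. The known guarantees grow with the instance.

- The approximation schemes for $\sum_j L_j^2$ [1,3] have an error of at least the order $\varepsilon m\mu^2$.
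- The closest result is by Chen, Tao and Verschae [3]. Adapting the bin packing algorithm of Karmarkar and Karp [8], they reach relative error $O(\log^2 m/m)$ in polynomial time. When $a_{\max}\le\mu$, this is an additive error $O(\mu^2\log^2 m)$. Note that $\mu/a_{\max}$ is unbounded.
- Buchem et al. [2] meet target workloads up to $\varepsilon a_{\max}$, and Jansen et al. [7] recently made this scheme efficient for makespan, covering and envy. This error is paid on each machine, so in a sum it is multiplied by $m$.

For bin packing, a recent preprint [14] shows that growth is unavoidable: every constant additive error is NP-hard, and the additive gap of the configuration LP is unbounded.

*Contributions* We show that the spread behaves differently. It can be minimized within a total error $\varepsilon a_{\max}^2$ in time $f(\varepsilon)$ times a fixed polynomial (Theorem 1). Its configuration LP has additive gap $O(a_{\max}^2)$ (Theorem 2). Both statements hold for any number of patients per nurse, and for every fixed rational exponent $q>1$. We also show that the rule used in [17] to allocate nurses to zones can lose $\Omega(m\,a_{\max}^2)$ on two zones, and we give a replacement that loses $O(a_{\max}^2)$ per zone.

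Several ingredients come from earlier work. Repeatedly grouping sizes and fixing half of an LP solution is the method of [8]. Rounding inside size classes is from [2], and the cancellation of first-order errors is used in [3]. Grouping configurations by residues follows [4,9]. The new ingredients are a compression to $o(m)$ distinct acuities whose total cost *decreases* polynomially with $m$ (Lemmas 4 to 8), and a way of carrying residues through all the compressions so that the last nurses can be rounded almost without loss (Lemma 9).

*Organization* Section 2 defines the problem and states the results. Section 3 develops the rounding and the compression. Section 4 gives the algorithm and proves both theorems. Section 5 treats zones.

## 2 Definitions

Fix a rational $q>1$. Constants hidden in $O(\cdot)$ depend only on $q$.

**Definition 1** An *instance* consists of rational acuities $a_1,\dots,a_n\ge0$, a list of $m$ nurses, an integer $c$, and an interval $[L^{\min},L^{\max}]$. An *assignment* gives each patient to one nurse and at most $c$ patients to each nurse. The *workload* $L_j$ is the total acuity given to nurse $j$. An assignment is *feasible* if all workloads lie in the interval. With $\mu=\frac1m\sum_i a_i$, we write OPT for the minimum of $\sum_j|L_j-\mu|^q$ over feasible assignments, and $\mathrm{OPT}=\infty$ if there is none.

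Taking $c=n$ and no workload bounds gives ordinary load balancing on identical machines.

**Theorem 1** *For $0<\varepsilon<1$, there is a deterministic algorithm, running in time $2^{2^{\mathrm{poly}(1/\varepsilon)}}$ times a polynomial in the input length, that either correctly reports infeasibility or returns an assignment with*
$$\sum_j|L_j-\mu|^q\le \mathrm{OPT}+\varepsilon a_{\max}^q\quad\text{and}\quad \forall j:\ L^{\min}-\varepsilon a_{\max}\le L_j\le L^{\max}+\varepsilon a_{\max}.$$

The *configuration LP* has a variable for each set $S$ of at most $c$ patients, including the empty set:
$$\mathrm{LP}=\min\Big\{\sum_S x_S\,|a(S)-\mu|^q \ \text{ s.t. }\ \sum_S x_S=m,\ \ \forall i:\sum_{S\ni i}x_S=1,\ \ x\ge0\Big\}.\tag{1}$$

**Theorem 2** *There is a constant $C_q$ such that every instance with $n\le cm$ and no workload bounds satisfies $\mathrm{LP}\le\mathrm{OPT}\le\mathrm{LP}+C_q\,a_{\max}^q$.*

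*Example 1* The gap can be positive, so the LP bound alone cannot prove Theorem 1. Following an idea of [11], number the vertices of the Petersen graph from 0 to 9 and give each edge $uv$ the acuity $4^u+4^v$. Let $m=3$ and $c=5$. The sets of workload $\mu$ are the six perfect matchings. They cover each edge twice, so $\mathrm{LP}=0$. No three of them partition the edges, so $\mathrm{OPT}>0$.

**Proposition 1** *For every $\gamma>0$, it is NP-hard to achieve additive error $m^{-\gamma}a_{\max}^q$, even with $c=3$ and no workload bounds.*

*Proof* Take an instance of 3-Partition with polynomially bounded integer target $T$ [5]. Add equally many nurses and patients of acuity $T$ until $m^{-\gamma}T^q<1$. This takes polynomially many. The optimum is 0 if the triples exist, and at least 1 otherwise. □

The same reduction, with $L^{\max}=T$, shows that meeting the workload bounds exactly is NP-hard.

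*Preliminaries:* Scale the acuities so that $a_{\max}=1$, and assume $c\le n\le cm$. Add patients of acuity 0 so that every nurse takes exactly $c$ patients. We assume for now that all acuities are multiples of $1/G$ for an integer $G$. Section 4.2 reduces to this case with a polynomial $G$.

A *subinstance* consists of $M$ nurses and a set $I$ of $cM$ patients, whose acuities $a\in[0,1]^I$ are multiples of $1/G$. The symbol $\mu$ always denotes the mean of the original instance. We write $z(S)=\sum_{i\in S}z_i$, and $\mathbf 1$ for the all-ones vector.

**Definition 2** A *pattern* is a vector $z\in\mathbb R_{\ge0}^I$ with $z(I)=c$. Its workload is $a\cdot z$. Cut $[0,1]$ into $K$ intervals of length $1/K$, each open on the right except the last. A *$K$-cell* is the set of patients whose acuity lies in one of these intervals. A pattern is *$K$-integral* if its *count* $z(C)$ is an integer for every $K$-cell $C$.

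An integral pattern may repeat a patient. An assignment is a family of $M$ integral patterns with sum $\mathbf 1$.

**Lemma 1** *If the workloads of two integral patterns differ by more than 1, some swap of two patients moves both workloads strictly between their old values.*

*Proof* Swap the largest acuity of the heavier pattern with the smallest acuity of the lighter one. The amount transferred lies in $(0,1]$. □

Hence an optimal assignment has all its workloads in $J=[L^{\min},L^{\max}]\cap[\mu-1,\mu+1]$. We assume $\mu\in J$, since otherwise the instance is infeasible. Let $J_t=J+[-t,t]$.

Let $\varphi(x)=|x-\mu|^q/(q2^{q-1})$ on $[\mu-2,\mu+2]$, extended linearly with slopes $\pm1$. With $\alpha=\min(q-1,1)$, the derivative of $\varphi$ is $\alpha$-Hölder, so
$$\varphi(x+y)\le\varphi(x)+\varphi'(x)\,y+O(|y|^{1+\alpha}).\tag{2}$$
A *gauge* is a convex, 1-Lipschitz function $g\ge0$ such that
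$$|x-\mu|-2\le g(x)\le|x-\mu|.\tag{3}$$
Both $\varphi$ and $\mathrm{dist}(\cdot,J_t)$, for $0\le t\le1$, are gauges.

**Definition 3** A *lottery* is a family $Z$ of random integral patterns $Z_1,\dots,Z_M$ with $\sum_j\mathbb E Z_j=\mathbf 1$. We set
$$\mathrm{cost}(Z)=\sum_j\mathbb E\,\varphi(a\cdot Z_j),\qquad \mathrm{exc}_t(Z)=\sum_j\mathbb E\,\mathrm{dist}(a\cdot Z_j,J_t).$$
We call $\mathrm{exc}_t$ the *excess*, and use the same notation for any family of patterns.

## 3 Rounding and compression

### 3.1 Rounding inside cells

In this subsection $K\ge1$ is arbitrary, cells are $K$-cells, and $\delta=1/K$.

**Lemma 2** *A $K$-integral pattern $z$ is the mean of a random integral pattern that always has the counts of $z$ and a workload within $\delta$ of $a\cdot z$.*

*Proof* The patterns with the counts of $z$ form a product of simplices with integral vertices. Intersect it with the hyperplane of workload $a\cdot z$, and write $z$ as a convex combination of vertices of this section. Each such vertex is a vertex of the product or lies on one of its edges. Consecutive integral points of an edge differ by the replacement of one patient with another from the same cell, so their workloads differ by at most $\delta$. □

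The next lemma combines the local search of [2], presented here with push-relabel labels, with a summation by parts as in [3].

**Lemma 3** *Let $z=(z_1,\dots,z_M)$ be $K$-integral patterns with sum $\mathbf 1$. From their counts one can compute, in polynomial time, an assignment $y$ such that*
$$\mathrm{cost}(y)\le\mathrm{cost}(z)+O(M\delta^{1+\alpha}),\qquad \forall t\ge0:\ \mathrm{exc}_{t+\delta}(y)\le\mathrm{exc}_t(z).$$

*Proof* Among the families with these counts and sum $\mathbf 1$, compute one that minimizes the sum of squared workloads. This is a convex quadratic program, solvable in polynomial time [10]. Call its workloads $\ell_j$, and group the nurses into *levels* of equal $\ell_j$.

In each cell, a heavier level uses no larger acuity than a lighter level, since otherwise a fractional swap would improve the solution. The counts are integers, so after rearranging equal acuities each level receives whole patients. Moreover, each set $U=\{j:\ell_j\ge x\}$ holds the smallest acuities of every cell, so $\sum_{j\in U}(a\cdot z_j-\ell_j)\ge0$, with equality when $U$ contains all nurses. For any convex $g$, with a fixed choice $g'$ of subgradients, summation by parts gives
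$$\sum_j g(a\cdot z_j)-\sum_j g(\ell_j)\ \ge\ \sum_j g'(\ell_j)(a\cdot z_j-\ell_j)\ \ge\ 0.$$
It now suffices to assign the patients of each level so that all workloads are within $\delta$ of the common value $\ell$. Indeed, the errors then sum to zero in each level, and (2) applies.

Start with any assignment of the level having the prescribed counts, and give each nurse the label 0. A patient carries the label of its nurse. While some nurse $j$ has $L_j>\ell+\delta$, do the following. If $j$ has a patient $i$, and a nurse whose label is one less has a patient $i'$ of the same cell with $a_{i'}<a_i$, swap them. Otherwise increase the label of $j$ by one. Two invariants hold:

1. a nurse with a positive label has workload above $\ell$;
2. if $a_i>a_{i'}$ in one cell, then $\mathrm{label}(i)\le\mathrm{label}(i')+1$.

The first holds because a swap moves at most $\delta$. A relabelling preserves the second, because it occurs only when no swap is available. A swap between labels $d$ and $d-1$ preserves it too: beforehand, every patient of the cell smaller than $i$ has label at least $d-1$, and every one larger than $i'$ has label at most $d$.

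If a label reached $M$, some smaller value would be unused. By invariant 2, the set $U$ of nurses above that value would hold the smallest acuities of the level in every cell. Its total workload would be at most $|U|\ell$, contradicting invariant 1. So there are at most $M^2$ relabellings. Each swap decreases $\sum_i\mathrm{rank}(i)\,\mathrm{label}(i)$, where patients are ranked by acuity. The process therefore stops in polynomial time.

Finally, run the mirror process, with fresh labels, on workloads below $\ell-\delta$. A nurse who gains work in this phase stays below $\ell$, so the upper bounds are preserved. □

### 3.2 Dispersed subinstances

Let $r=\lceil3/\alpha\rceil$. For a subinstance with $M$ nurses, let $h=h(M)$ be the largest power of 4 with $h^{r+2}\le M$. From now on
$$K=h^r,\qquad \delta=1/K,\qquad\text{so that}\quad M\delta^{1+\alpha}=O(1/h).\tag{4}$$

For a set $S$ with acuities $x_1\le\dots\le x_p$, define $\mathrm{width}(S)=x_p-x_1$ and
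$$D(S)=\sum_{i<p}\min(i,p-i)\,(x_{i+1}-x_i).\tag{5}$$
This equals $\min_y\sum_i|x_i-y|$, attained at a median. It is also the total difference of the nested pairs $(x_1,x_p),(x_2,x_{p-1}),\dots$

**Definition 4** Let $\kappa=r(8r+12)$. A subinstance is *dispersed* if, for every $e\in[1..r]$,
$$\sum_{h^e\text{-cells }C}D(C)\ \ge\ \kappa Mh^{1-e}.$$

A dispersed subinstance has enough small swaps at each scale to correct the error left by the previous scale.

**Lemma 4** *For a dispersed subinstance, one can find in polynomial time an assignment whose workloads are all within $\delta$ of their mean.*

*Proof* Sort the patients by acuity, and let $R_e$ contain those whose rank is $e$ modulo $r$. A cell consists of consecutive ranks, so (5) gives $D(C\cap R_e)\ge D(C)/r-\mathrm{width}(C)$.

For each $h^e$-cell $C$, form the nested pairs of $C\cap R_e$, and call them pairs of *order* $e$. All pairs are disjoint, and a pair of order $e$ has difference at most $h^{-e}$. Dissolve fewer than $M$ pairs so that the number of pairs, and hence of single patients, is a multiple of $M$. The pairs of order $e$ still have total difference at least $(\kappa/r-2)Mh^{1-e}$.

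We use the Steinitz lemma, whose proof in [6] is algorithmic: vectors of $[-1,1]^d$ with sum zero can be ordered in polynomial time so that all prefix sums lie in $[-d,d]^d$. Give a pair of order $e$ the vector in $[0,1]^{r+1}$ whose coordinate 0 is half the sum of the pair, whose coordinate $e$ is $h^{e-1}$ times its difference, and whose other coordinates vanish. Subtract the mean vector, apply the lemma, and cut the sequence into $M$ segments of equal length. In each segment, the half-differences of order $e$ sum to at least
$$\tfrac12\big(\kappa/r-2-2(r+1)\big)h^{1-e}=(3r+4)h^{1-e}.\tag{6}$$
Order and cut the single patients in the same way, with $d=1$.

Nurse $j$ takes segment $j$ of the singles, one member of each pair of segment $j$, and the remaining member of each pair of segment $j-1$, cyclically. All nurses get equally many patients. Let $S_j$ be the total acuity of the $j$th segment of singles, and $H_j$ half that of the $j$th segment of pairs. Then
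$$L_j=S_j+H_j+H_{j-1}+\sigma_j-\sigma_{j-1},$$
where $\sigma_j$ is a sum of the half-differences of segment $j$, with signs that we may choose.

Let $\bar L$ be the mean workload. Exact balance would follow from the values
$$\sigma_j^*=-\sum_{i\le j}(S_i+H_i+H_{i-1}-\bar L).$$
They satisfy $\sigma_M^*=\sigma_0^*=0$ and $|\sigma_j^*|\le3r+4$. Process the pairs of segment $j$ by increasing order, always choosing the sign that moves toward $\sigma_j^*$. By (6) and induction on $e$, the distance to $\sigma_j^*$ after order $e$ is at most $h^{-e}/2$. Hence $|L_j-\bar L|\le\delta$. □

### 3.3 Compressing the other subinstances

Set
$$s=h^{-r-1/2},\qquad N=M^{60},\qquad \tau=N^{-22}.$$
The two *tails* of a $K$-cell $C$ are its $\lfloor\tau|C|\rfloor$ smallest patients and its $\lfloor\tau|C|\rfloor$ largest patients. The other patients form its *core*. Treating the tails separately keeps our bounds independent of the number of patients.

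**Lemma 5** *Suppose that the subinstance is not dispersed and that $M$ exceeds a constant depending on $q$. In polynomial time, the $K$-cells can be cut into at most $M/8$ pieces of consecutive patients, so that each nonempty tail is one piece and each piece $S$ of a core has $|S|\cdot\mathrm{width}(S)\le s$.*

*Proof* In a cell $C$ of $p$ patients, give the $i$th patient the depth $\min(i,p+1-i)$. Split each half of the cell into shells, with depths in $[2^b,2^{b+1})$. Only $O(\log(1/\tau))=O(\log M)$ shells meet the core.

A shell $S$ has at most $2^b$ patients, and each gap inside it has weight at least $2^b$ in (5). So $|S|\cdot\mathrm{width}(S)\le D(C)$. Let $k=1+\lfloor\sqrt{D(C)/s}\rfloor$. Cut the core part of $S$ both into $k$ equal ranges of acuity and into runs of at most $\max(1,\lfloor|S|/k\rfloor)$ patients. This gives $O(k)$ pieces with the required property. The total number of pieces is
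$$O(\log M)\cdot\Big(K+s^{-1/2}\sum_C\sqrt{D(C)}\Big).\tag{7}$$

Choose an $e$ for which Definition 4 fails. Let $E$ be an $h^e$-cell with a median acuity $y$. Give a $K$-cell $C\subseteq E$ the weight $w_C=\max(1,i-1)$ if its interval is $i$ positions away from the interval containing $y$. Then
$$w_CD(C)\le\sum_{l\in C}|a_l-y|.$$
For $i\le1$ this is the median formula. For $i\ge2$ it follows from $D(C)\le|C|\delta$. Hence $\sum_{C\subseteq E}w_CD(C)\le D(E)$, while $\sum_{C\subseteq E}1/w_C=O(\log M)$. By Cauchy–Schwarz over all $K$-cells,
$$\Big(\sum_C\sqrt{D(C)}\Big)^2\le\kappa Mh^{1-e}\cdot h^e\cdot O(\log M)=O(Mh\log M).$$
Since $h^{r+2}\le M$, the quantity (7) is $O(Mh^{-1/4}\log^{3/2}M)=o(M)$. □

Let $\bar a$ be obtained by replacing each acuity with the mean of its piece. The *compressed acuities* $\hat a$ are obtained by distributing the total of each piece over two adjacent multiples of $1/G$. This is the $\mathbb Z$centered assignment of [17].

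There are at most $M/4$ distinct compressed acuities, and no patient changes cell. A piece reaches $\hat a$ by transfers of $1/G$ from larger to smaller values. Hence there are doubly stochastic matrices, block diagonal on the pieces, with
$$\hat a=\Pi' a,\qquad \bar a=\Pi\hat a.\tag{8}$$

The first identity turns an assignment for $\hat a$ into $K$-integral patterns for $a$ with the same workloads. The other direction is harder, because averaging destroys variation that a lottery may need. We first solve it with negative coefficients allowed.

**Lemma 6** *For each nonempty $K$-cell $C$, there is a $C\times C$ matrix $P$, with all row and column sums equal to 1, such that:*

1. *$\sum_{i\in C}|(P\bar a)_i-a_i|\le2s$;*
2. *$P_{il}\ge-\beta_i$ for all $i,l$, where $\beta\ge0$, $\sum_{i\in C}\beta_i\le4\tau$, and $\beta=0$ if the tails are empty.*

*Proof* Let $x$ and $\bar x$ be the restrictions of $a$ and $\bar a$ to the core, in increasing order. The prefix sums $X_k=\sum_{i\le k}(\bar x_i-x_i)$ vanish at the end of each piece and lie in $[0,s]$. Let $\lambda^\uparrow$ denote the increasing rearrangement of $\lambda$. By the minimax theorem and the rearrangement inequality, the minimum of $\|x-P\bar x\|_1$ over doubly stochastic $P$ is
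$$\max_{\|\lambda\|_\infty\le1}\big(\lambda\cdot x-\lambda^\uparrow\cdot\bar x\big)\ \le\ \max_{\|\lambda\|_\infty\le1}\sum_k(\lambda^\uparrow_{k+1}-\lambda^\uparrow_k)X_k\ \le\ 2s.$$
Use a minimizer for the rows of the core, with $\beta_i=0$ there.

Let the core have $p$ patients and mean $b$, and let a nonempty tail $T$ have mean $b_T$. For $i\in T$ put $\gamma_i=(a_i-b)/(b_T-b)$, or $\gamma_i=1$ if $b_T=b$. These numbers are nonnegative and have mean 1 on $T$. Give row $i$ the entry $\gamma_i/|T|$ in each column of $T$, the entry $(1-\gamma_i)/p$ in each column of the core, and zero elsewhere.

Then $(P\bar a)_i=a_i$ on the tails, and all row and column sums are 1. Take $\beta_i=\gamma_i/p$. These values sum to at most $2\tau|C|/p\le4\tau$. □

To cancel the negative coefficients, we give each pattern a small reserve of every very large cell. The next lemma does so while preserving residues and almost preserving the workload. Its parameters $K$, $Q$ and $N$ are arbitrary positive integers, since we use it twice.

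**Lemma 7** *Let $N\ge\max(10,K,Q)$, and let $z,z'$ be patterns with $|a\cdot z-a\cdot z'|\le N$. There are vectors $0\le A\le z/N$ and $0\le A'\le z'/N$, proportional on each $K$-cell to $z$ and $z'$ respectively, such that:*

1. *$A(I)=A'(I)$, and all counts of $A$ and $A'$ are multiples of $Q$;*
2. *$|a\cdot A-a\cdot A'|\le1/N$;*
3. *$A'\ge N^{-20}z'$ on each cell with $z'(C)\ge N^{20}$.*

*Proof* If $c<N^{20}$, take $A=A'=0$. Otherwise choose $\theta\in[2N^{-20},3N^{-20}]$ with $\theta c$ an integer. Round the numbers $\theta z(C)$ randomly to adjacent integers, preserving their expectations and their sum. Spread each rounded count over its cell in proportion to $z$. This gives a random vector $X$ with mean $\theta z$. Define $X'$ from $z'$ in the same way.

The variable $Y=a\cdot(X'-X)$ is always within $2N$ of its mean, and $|\mathbb EY|\le3N^{-19}$. Consider the event that $X$ vanishes on all cells with $z(C)<N^8$ and $X'$ vanishes on all cells with $z'(C)<N^8$. It fails with probability at most $2K\theta N^8\le6N^{-11}$. So the conditional mean $\lambda$ of $Y$ on this event satisfies $|\lambda|\le25N^{-10}$.

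Choose two outcomes in the event, one with $Y\ge\lambda$ and one with $Y\le\lambda$. Since $|Y-\lambda|\le4N$, we can form a sequence of $N^5$ terms, each equal to one of these outcomes, along which the partial sums of $Y-\lambda$ stay in $[-4N,4N]$. Two of the $N^5+1$ partial sums differ by at most $8N^{-4}$. Hence some nonempty stretch of the sequence has
$$\Big|\sum Y\Big|\le8N^{-4}+N^5|\lambda|\le N^{-2}.$$

Let $A=Q\sum X$ and $A'=Q\sum X'$ over this stretch. Properties 1 and 2 follow. On the event we have $X\le(\theta+N^{-8})z$, so $A\le N^6(\theta+N^{-8})z\le z/N$, and likewise for $A'$. If $z'(C)\ge N^{20}$, then $X'(C)\ge\theta z'(C)-1\ge N^{-20}z'(C)$, which gives property 3. □

Fix a large integer $F$, the number of nurses at which compression will stop. Put $K_0=h(F)^r$ and $Q=F^{50}$. For $M>F$, every $K_0$-cell is a union of $K$-cells.

**Definition 5** The *colour* of a $K_0$-integral pattern is the vector of its counts on the $K_0$-cells, modulo $Q$. When each nurse $j$ has a prescribed colour $\chi_j$, the *defect* of a lottery is $\mathrm{def}(Z)=\sum_j\Pr[Z_j\text{ does not have colour }\chi_j]$.

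**Lemma 8 (Compression)** *Consider a subinstance with $M>F$ that is not dispersed. Let $Z$ be a lottery with $\mathrm{exc}_t(Z)\le1$ for some $t\le1$. Then there is a lottery $\hat Z$ for the acuities $\hat a$ with*
$$\begin{aligned}\mathrm{cost}(\hat Z)&\le\mathrm{cost}(Z)+O(h^{-1/2}),\\ \mathrm{exc}_{t+\delta}(\hat Z)&\le\mathrm{exc}_t(Z)+5h^{-1/2},\\ \mathrm{def}(\hat Z)&\le\mathrm{def}(Z)+12M^{-59}.\end{aligned}$$

*Proof* Let $P$ be the block diagonal matrix formed by the matrices of Lemma 6, and let $u=\mathbf 1/M$ be the average pattern. The hypothesis gives $\sum_j\mathbb E|a\cdot Z_j-\mu|\le3M$, and hence $\sum_j\mathbb E|a\cdot Z_j-a\cdot u|\le6M$.

*Good outcomes.* Call an outcome $z$ of $Z_j$ *good* if all three of the following hold:

- $|a\cdot z-a\cdot u|\le N$;
- $\sum_{i\in C}\beta_iz_i\le N^{-20}/M$ for every $K$-cell $C$;
- an independent coin with success probability $1/(1+2/N)$ succeeds.

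Let $w>0$ be the sum over $j$ of the probability of a bad outcome. By Markov's inequality,
$$w\le6M/N+K\cdot4\tau MN^{20}+2M/N\le12M/N.$$

For a good outcome $z$, apply Lemma 7 to $z$ and $u$. Viewing patterns as row vectors, put
$$W=(z-A)P+A'.$$
A cell with nonempty tails has $u(C)\ge1/(\tau M)\ge N^{20}$. On such a cell, every entry of $A'$ is at least $N^{-20}/M$, which covers the negative terms of $(z-A)P$. Thus $W\ge0$. So $W$ is a $K$-integral pattern, and it has the colour of $z$.

Since $A'$ is constant on each cell, $\bar a\cdot A'=a\cdot A'$. Therefore $|\bar a\cdot W-a\cdot z|\le\sum_iz_i|(P\bar a)_i-a_i|+1/N$. Writing $W_j$ for the pattern obtained from $Z_j$, we get
$$\Delta:=\sum_j\mathbb E\big[\,|\bar a\cdot W_j-a\cdot Z_j|\,;\ \text{good}\big]\le2sK+M/N=2h^{-1/2}+M/N.$$

*Bad outcomes.* The positive part of $P$ has column sums at most $1+4\tau$, and $A'\le u/N$. Taking the coin into account,
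$$\sum_j\mathbb E[W_j;\text{good}]\le\frac{1+4\tau+1/N}{1+2/N}\,\mathbf 1\le\mathbf 1.$$
Let $\rho\ge0$ be $\mathbf 1$ minus the left side. Then $\rho(I)=cw$, and we set $W_j=\rho/w$ on every bad outcome. Now $\sum_j\mathbb EW_j=\mathbf 1$.

Let $g$ be a gauge. The total acuity is the same for $a$ and $\bar a$, so (3) gives
$$\begin{aligned}w\,g(\bar a\cdot\rho/w)\le|\bar a\cdot\rho-w\mu|&\le\sum_j\mathbb E\big[|a\cdot Z_j-\mu|;\text{bad}\big]+\Delta\\&\le\sum_j\mathbb E\big[g(a\cdot Z_j);\text{bad}\big]+2w+\Delta.\end{aligned}$$
Adding the good outcomes, $\sum_j\mathbb E\,g(\bar a\cdot W_j)\le\sum_j\mathbb E\,g(a\cdot Z_j)+2\Delta+2w$.

*Back to integral patterns.* By (8), the pattern $W_j\Pi$ has the counts of $W_j$, and its workload for $\hat a$ is $\bar a\cdot W_j$. Round it by Lemma 2, using the $K$-cells on good outcomes and a single cell on bad ones. This defines $\hat Z$.

On bad outcomes the rounding adds at most $w$ to the cost and to the excess. On good outcomes it changes workloads by at most $\delta$, with mean zero. This does not increase the excess once $t$ is replaced by $t+\delta$, and it costs $O(1/h)$ by (2) and (4). Finally, $2\Delta+3w\le5h^{-1/2}$, and only bad outcomes can change colour. □

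## 4 The approximation scheme

### 4.1 The last nurses

Compression becomes expensive when few nurses remain, and Example 1 shows that a lottery on few nurses need not be close to any assignment. The prescribed colours remove this obstacle.

**Lemma 9** *Let $F$ be large and $M\le F$. Let $Z_1,\dots,Z_M$ be random $K_0$-integral patterns, each with at most $3F$ values, such that $\sum_j\mathbb EZ_j=\mathbf 1$. Suppose that $\mathrm{def}(Z)\le F^{-50}$ and that $\mathbb E|a\cdot Z_j-\mu|\le3$ for all $j$. Then there are $K_0$-integral patterns $y_1,\dots,y_M$ with sum $\mathbf 1$ such that, for every gauge $g$,*
$$\sum_jg(a\cdot y_j)\le\sum_j\mathbb E\,g(a\cdot Z_j)+5/F.$$

*Proof* We first round the probabilities. For nurse $j$, delete the values of the wrong colour, and round the other probabilities down to multiples of $1/Q$. This removes a mass $\omega_j\le4F^{-49}$. Give that mass to the most likely value $z_j^*$ of $Z_j$. Its probability is at least $1/(3F)$, so it has the right colour and $|a\cdot z_j^*-\mu|\le9F$.

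Let $z_j$ be the mean of the new distribution. It is an average of $Q$ patterns whose counts agree modulo $Q$, so it is $K_0$-integral. With $\xi=F^{-43}$, no probability grew by more than a factor $1+\xi$. Hence
$$\sum_jz_j\le(1+\xi)\mathbf 1,\qquad|a\cdot z_j-\mu|\le6.$$

Let $R_j$ be the contribution of the removed mass to $\mathbb E\,g(a\cdot Z_j)$. By (3),
$$g(a\cdot z_j)\le\mathbb E\,g(a\cdot Z_j)-R_j+9F\omega_j,\qquad|a\cdot z_j-a\cdot\mathbb EZ_j|\le R_j+(2+9F)\omega_j.$$
Summing both inequalities over $j$,
$$\sum_jg(a\cdot z_j)+\Big|a\cdot\mathbf 1-\sum_ja\cdot z_j\Big|\le\sum_j\mathbb E\,g(a\cdot Z_j)+1/F.\tag{9}$$

We now repair the sum, letting nurse 1 absorb the difference. For each $j\ge2$, apply Lemma 7 to $z_1$ and $z_j$, with the $K_0$-cells, modulus 1 and $N=F^2$. This gives $A_j\le z_1/F^2$ and $A'_j\le z_j/F^2$. Put $y_j=z_j-A'_j+A_j$. This is a $K_0$-integral pattern with workload within $F^{-2}$ of $a\cdot z_j$.

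Let $v_j$ be the restriction of $z_j$ to the cells with $z_j(C)<F^{40}$. Property 3 of Lemma 7 gives $z_j-A'_j\le(1-\xi)z_j+\xi v_j$. Also $\sum_{j\ge2}A_j\le(1-\xi)z_1$. Therefore
$$\sum_{j\ge2}y_j\le(1-\xi)\sum_jz_j+\xi\sum_{j\ge2}v_j\le\mathbf 1+\xi\sum_{j\ge2}v_j.$$
The last vector has total mass at most $\xi FK_0F^{40}\le1/F$. Since counts are integers, $\sum_{j\ge2}y_j(C)\le|C|$ for every cell. We can thus move a total mass of at most $1/F$ inside cells to obtain $\sum_{j\ge2}y_j\le\mathbf 1$.

Set $y_1=\mathbf 1-\sum_{j\ge2}y_j$, which is a $K_0$-integral pattern. We have
$$\sum_{j\ge2}|a\cdot y_j-a\cdot z_j|\le2/F,\qquad|a\cdot y_1-a\cdot z_1|\le\Big|a\cdot\mathbf 1-\sum_ja\cdot z_j\Big|+2/F.$$
Since $g$ is 1-Lipschitz, (9) completes the proof. □

### 4.2 The algorithm

The *type* of an integral pattern is its multiset of acuities. It determines the workload and the colour. Suppose that each nurse has a random type, and that each acuity has the correct expected total multiplicity. Drawing patients uniformly among those of the required acuity then gives a lottery. We store lotteries in this form.

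**Algorithm 1: Balancing the workloads**

1. *Choose the colours.* Set $t=0$. If $m\le F$, go to Step 3 with current excess 0. Otherwise find colours $\chi_1,\dots,\chi_m$ and a lottery of minimum cost subject to $\mathrm{exc}_0=0$ and $\mathrm{def}=0$.
2. *Halve.* While $M>F$ nurses remain:
   - If the subinstance is dispersed, assign it by Lemma 4 and go to Step 4.
   - Otherwise replace $a$ by $\hat a$. Find a lottery of minimum cost whose excess and defect obey the bounds of Lemma 8, rounded up to multiples of $1/N$. Choose it so that at most $3M/2$ pairs (nurse, type) have positive probability.
   - Pick $\lfloor M/2\rfloor$ nurses that have a single type. Give them patients of those types, and remove these nurses and patients. Increase $t$ by $\delta$.
3. *Finish.* Find $K_0$-integral patterns with sum $\mathbf 1$ and minimum cost, subject to $\mathrm{exc}_t$ being at most the current excess plus $5/F$. Round them by Lemma 3 with the $K_0$-cells.
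4. *Undo the compressions* in reverse order. In each round, turn the assignment of all $M$ nurses for $\hat a$ into $K$-integral patterns for $a$ by (8), and apply Lemma 3.

If one of the programs has no solution, report infeasibility.

*Proof (of Theorem 1)* It suffices to obtain errors $O(\varepsilon)$.

*The grid.* Take $G=\lceil cm/\varepsilon\rceil$, round the acuities down to multiples of $1/G$, and decrease $L^{\min}$ by $c/G$. Feasible assignments stay feasible. Each workload and the mean move by at most $\varepsilon/m$. So the objective changes by $O(\varepsilon)$ on any assignment whose workloads are within 3 of the mean. This covers the optimal assignment, by Lemma 1, and it will cover our output. We work with the rounded instance from now on.

*Solving the programs.* In the programs, replace $\varphi$ by a rational convex piecewise linear function within $1/G$ of it on $[0,c]$. Polynomially many pieces suffice. This loses $O(M/G)$ per program and $O(\varepsilon)$ overall.

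A type is described by a path in a layered graph. The nodes record the number of patients chosen so far, their workload and their colour, and each arc chooses an acuity. There are $O(c^2GQ^{K_0})$ nodes. A random type is a unit flow. The expected multiplicities, the cost, the excess and the defect are linear in the flows.

In Step 1 we use one flow of value $m$, and require the flow ending in each colour to be an integer. That many nurses receive this colour and share its paths equally. This is a mixed integer program with $Q^{K_0}$ integer variables. Step 3 is one with at most $FK_0$ integer variables. A mixed integer program with $k$ integer variables is solvable in time $2^{\mathrm{poly}(k)}$ times a polynomial in its size [12].

Step 2 is a linear program with one flow per nurse. Decompose an optimal solution into paths, and take an optimal vertex of the program restricted to the types found. Besides nonnegativity, there is one constraint per nurse, one per distinct acuity, and two more. So at most $M+M/4+2\le3M/2$ variables are positive, and at least $M/2$ nurses have a single type. These types fit within the available patients, and the other nurses form a lottery for what remains.

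*Errors.* Let $\eta=h(F)^{-1/2}$. The values of $M$ in Step 2 decrease geometrically and exceed $F$, and $h(M)=\Theta(M^{1/(r+2)})$. Summing over the rounds,
$$\sum h^{-1/2}=O(\eta),\qquad\sum\delta=O(\eta),\qquad\sum M^{-59}=O(F^{-59}).\tag{10}$$
For large $F$, we therefore always have $t\le1$, excess at most 1, and defect at most $F^{-50}$. So Lemma 8 applies in every round, and each program of Step 2 has a solution.

If the instance is feasible, an optimal assignment is a solution of the program of Step 1, or of Step 3 when $m\le F$. Its cost is $\mathrm{OPT}/(q2^{q-1})$. The later steps contribute as follows.

- Each compression and its undoing add $O(h^{-1/2})$ to the cost and to the excess, and widen the interval by $2\delta$. This follows from Lemmas 8 and 3, together with (4).
- If we stop at a dispersed subinstance, Jensen's inequality shows that equal workloads have no more cost or excess than the current lottery. By (2), the assignment of Lemma 4 then adds $O(1/h)$ to the cost and widens the interval by $\delta$.
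- If we reach Step 3 after at least one round, the last round had at most $2F$ nurses. So each remaining nurse has at most $3F$ types. Replace each type by the mean of its patterns, which is $K_0$-integral. Lemma 9 applies, and shows that the program has a solution adding at most $5/F$ to the cost and to the excess. Rounding it costs $O(1/h(F))$ and widens the interval by $1/K_0$.

By (10), the output has cost at most $\mathrm{OPT}/(q2^{q-1})+O(\eta+\varepsilon)$, and all its workloads are within $O(\eta)$ of $J$. For large $F$ they lie in $[\mu-2,\mu+2]$, where $q2^{q-1}\varphi$ is the true objective.

Finally, $\eta\le\varepsilon$ holds for some $F=\mathrm{poly}(1/\varepsilon)$. Then $Q^{K_0}=2^{\mathrm{poly}(1/\varepsilon)}$, which gives the running time. □

### 4.3 The integrality gap

*Proof (of Theorem 2)* The lower bound is immediate. Running time is irrelevant for the upper bound, so let $G$ be a common denominator of the acuities and use $\varphi$ exactly.

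A solution of (1) gives a lottery: each nurse draws $S$ with probability $x_S/m$, and fills the remaining places with uniformly drawn added patients. Among all lotteries, take one minimizing $\sum_j\mathbb E|a\cdot Z_j-\mu|^q$. Its value is at most LP. If two patterns of positive probability had workloads more than 1 apart, applying Lemma 1 to a small equal mass of each would improve it. So all its workloads lie in $J=[\mu-1,\mu+1]$.

Run Step 2 from this lottery, with $F$ a large constant and without the defect constraint. If Step 3 is reached, replace it by Lemma 3 with a single cell, applied to the patterns $\mathbb EZ_j$. By Jensen's inequality, this adds $O(F)$ to the cost. After Step 4, (10) shows that the assignment has cost at most $\mathrm{LP}/(q2^{q-1})+O(1)$.

Now apply Lemma 1 as long as possible. This terminates, since $\sum_jL_j^2$ decreases, and it does not increase the convex cost. At the end all workloads are within 1 of $\mu$, where $q2^{q-1}\varphi$ is the true objective. □

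## 5 Nurse-to-patient assignment with zones

In the problem of [13,17], the patients are divided into $p$ nonempty zones, and each nurse works in one zone. The objective is $\sum_jL_j^2$, which differs from the spread by the constant $m\mu^2$. Let $A_k$ be the total acuity of zone $k$.

The two-step approach of [17,18] first chooses the numbers $x_k$ of nurses by minimizing $\sum_kA_k^2/x_k$, and then solves each zone separately. It was certified optimal on most instances tested in [17]. In the worst case, its error grows linearly with $m$.

*Example 2* Let $c=3$ and $m=20t$. Zone 1 has $12t$ patients of acuity 2, and zone 2 has $24t$ patients of acuity 1. Since $A_1=A_2$, the first step chooses $(10t,10t)$. The best sums of squares in the two zones are then $64t$ and $60t$. The allocation $(12t,8t)$ gives $48t$ and $72t$. So the first step loses at least $4t=m/5$.

Let $f_k(x)$ be the minimum sum of squares in zone $k$ with $x$ nurses and no workload bounds. Let $\lambda_k(x)$ be the value of (1) for this zone, with $x$ nurses and objective $\sum_Sx_S\,a(S)^2$. This program has polynomial size when $c$ is fixed.

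**Corollary 1** *Assume there are no workload bounds. The function $\lambda_k$ is convex, and $\lambda_k(x)\le f_k(x)\le\lambda_k(x)+C_2a_{\max}^2$ for every feasible integer $x$. Hence choosing the allocation that minimizes $\sum_k\lambda_k(x_k)$, and then solving each zone optimally, loses at most $C_2\,p\,a_{\max}^2$.*

*Proof* The value of a minimization LP is convex in its right-hand side. Subtracting $A_k^2/x$ from both $\lambda_k(x)$ and $f_k(x)$ gives the two quantities compared in Theorem 2, with $q=2$. Summing over the zones gives the last claim. □

Because $\lambda_k$ is convex, the greedy incremental method used in [17] finds this allocation, starting from the fewest nurses each zone needs. The constant can be made arbitrarily small by using Theorem 1 instead.

**Corollary 2** *For the problem with $p$ zones and workload bounds, one can, within the time bound of Theorem 1, either correctly report infeasibility or find an assignment with the following properties. It respects the zones and the limit $c$, meets the workload bounds up to $\varepsilon a_{\max}$, and has spread at most $\varepsilon p\,a_{\max}^2$ above the optimum. For every $\gamma>0$, additive error $p^{1-\gamma}a_{\max}^2$ is NP-hard.*

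*Proof* Run Theorem 1 on every zone with every number of nurses in $[1..m]$. Among the returned assignments, select one per zone, using $m$ nurses in total and with the least sum of squares. This is a dynamic program over the zones. The optimal allocation is one of the candidates, with error at most $\varepsilon a_{\max}^2$ per zone.

For hardness, take $p$ copies of a 3-Partition instance with target $T$ as the zones, and as many nurses as there are triples in total. If the instance is solvable, the optimal spread is 0. Otherwise every zone has a nurse whose workload differs from $T$, so the spread is at least $p$. A polynomial $p$ satisfies $p^{1-\gamma}T^2<p$. □

## 6 Conclusion

For identical nurses and every fixed rational $q>1$, the sum $\sum_j|L_j-\mu|^q$ can be minimized in polynomial time within $\varepsilon a_{\max}^q$ for each fixed $\varepsilon$, with workload bounds met up to $\varepsilon a_{\max}$. Without workload bounds, the configuration LP is within $O(a_{\max}^q)$ of the optimum, and for $q=2$ it gives a sound first step for the decomposition into zones.

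The constants in Algorithm 1 are far too large for practical use, and we have not tried to reduce them. The proof needs $q>1$, because (2) must make an unbiased error of size $\delta$ cost much less than $\delta$. We leave open whether a constant additive error is achievable for $q=1$, the criterion of the `deviation` constraint.

## References

1. Alon, N., Azar, Y., Woeginger, G.J., Yadid, T.: Approximation schemes for scheduling on parallel machines. Journal of Scheduling **1**, 55–66 (1998)
2. Buchem, M., Rohwedder, L., Vredeveld, T., Wiese, A.: Additive approximation schemes for load balancing problems. ICALP 2021. arXiv:2007.09333
3. Chen, L., Tao, L., Verschae, J.: Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$. SODA 2022. arXiv:2107.06261
4. Eisenbrand, F., Shmonin, G.: Carathéodory bounds for integer cones. Operations Research Letters **34**, 564–568 (2006)
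5. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
6. Grinberg, V.S., Sevast'yanov, S.V.: Value of the Steinitz constant. Functional Analysis and Its Applications **14**, 125–126 (1980)
7. Jansen, K., Ohnesorge, F., Schumacher, B.: A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328 (2026)
8. Karmarkar, N., Karp, R.M.: An efficient approximation scheme for the one-dimensional bin-packing problem. FOCS 1982, pp. 312–320
9. Koana, T., Kumabe, S.: High-multiplicity bin packing is FPT. arXiv:2609.16923 (2026)
10. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Computational Mathematics and Mathematical Physics **20**(5), 223–228 (1980)
11. Kurpisz, A., Mastrolilli, M., Mathieu, C., Mömke, T., Verdugo, V., Wiese, A.: Semidefinite and linear programming integrality gaps for scheduling identical machines. Mathematical Programming **172**, 231–248 (2018)
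12. Lenstra, H.W.: Integer programming with a fixed number of variables. Mathematics of Operations Research **8**, 538–548 (1983)
13. Mullinax, C., Lawley, M.: Assigning patients to nurses in neonatal intensive care. Journal of the Operational Research Society **53**, 25–35 (2002)
14. OpenAI: Additive hardness and unbounded configuration gaps in bin packing. Preprint, `github.com/openai/math` (2026)
15. Pesant, G., Régin, J.-C.: Spread: A balancing constraint based on statistics. CP 2005, LNCS **3709**, 460–474
16. Schaus, P., Deville, Y., Dupont, P., Régin, J.-C.: The deviation constraint. CPAIOR 2007, LNCS **4510**
17. Schaus, P., Régin, J.-C.: Bound-consistent spread constraint: Application to load balancing in nurse-to-patient assignments. EURO Journal on Computational Optimization **2** (2014)
18. Schaus, P., Van Hentenryck, P., Régin, J.-C.: Scalable load balancing in nurse to patient assignment problems. CPAIOR 2009, pp. 248–262
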